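# Steering Bias: Asymptotically Optimal Mitigation Protocols for High-Dimensional Online SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The sub-population that a classifier favours can change during training, which suggests mitigating bias with protocols that also change over time. We show how to attain the best performance available to protocols that choose, at each step, a group to sample and an update rule. We study $Td$ steps of online SGD, with $T$ fixed and dimension $d\to\infty$. The data are arbitrary sub-Gaussian, and the model is a smooth network of fixed width whose update rule grows at most linearly.

With $m=e^{o(d)}$ choices per step, a schedule fixed in advance, with $O(\log m)$ phases, comes within any fixed tolerance of a controller that knows the distribution and observes the weights. This holds for every Lipschitz objective of the group learning curves. If the groups have mass bounded below, such a schedule can be learned from an arbitrarily small fraction of the training budget. Both statements fail with $e^{cd}$ groups, for every $c>0$.

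In the centred two-group teacher-mixture model we also find the optimal protocol for the worst-group loss at large budgets. It trains only on the higher-variance group, and then only on the other. Keeping the losses equal along the way requires strictly more data, by a factor whose supremum is $4/(1+\sqrt{1-2/\pi})^2\approx1.557$.

## 1 Introduction

A model trained on a limited budget carries whatever bias it has when training stops. Jain, Nobahari, Baratin and Sarao Mannelli [1] showed that this bias can differ from both its initial and its asymptotic value. They solved online SGD for a linear classifier in the teacher-mixture (TM) model [2] and found that class imbalance, variance and representation favour different groups at different times. They proposed dynamical mitigation protocols as the next step.

Three difficulties stand in the way. First, common mitigation methods use feedback from the current model, so an optimality theory has to cover all feedback rules. Second, general data do not come with a closed set of order parameters to control. Third, the best protocol depends on a distribution that the learner does not know.

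We resolve these difficulties in the scaling regime of [1]: $Td$ steps, with $T$ fixed and $d\to\infty$. The general results assume sub-Gaussian data and a smooth fixed-width model whose update rule grows at most linearly. Our contributions are as follows.

- **Feedback gives no advantage.** With $m=e^{o(d)}$ groups, the learning curves are asymptotically a deterministic function of the sequence of choices made, however those choices were reached. A schedule with $O(\log m)$ phases is optimal to any fixed accuracy (Theorem 3.1 and Corollary 3.2).
- **The optimum can be attained from data.** If the groups also have mass bounded below, then $o(d)$ preliminary examples suffice to match every protocol, including those that know the distribution (Theorem 3.3).
- **The threshold is sharp.** With $e^{cd}$ groups, feedback can beat every schedule, and knowledge of the distribution can beat every data-driven protocol (Theorem 3.4).
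- **Optimal mitigation uses transient bias.** In the centred two-group TM model at large budgets, we find the optimal protocol for the worst-group loss and the exact price of staying fair during training (Theorem 4.1).

### 1.1 Further related works

**Adaptive mitigation.** Group DRO [3], active sampling [4] and FairBatch [5] adjust group weights from observed losses. The guarantees in [3, 4] concern convergence to a minimax solution of a convex problem. Our benchmark is the best that any protocol can do within the same budget, and we do not assume convexity. Large families of overlapping groups appear in [6], and the allocation of samples between groups is studied in [7].

**Optimal control of learning.** The closest line of work applies optimal control to order-parameter equations. It includes learning rates [8], continual learning [9], a general framework [10] and active learning [11]. Joint data and learning-rate schedules are studied in [12]. These analyses optimise within a specified data model. The asymptotic optimality of open-loop control is known for finite-dimensional mean-field limits [13]. Here neither a data model nor a finite-dimensional limit is given, and the number of actions can be nearly exponential.

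**High-dimensional SGD.** Deterministic limits are known when summary statistics close [14], for anisotropic Gaussian mixtures [15], and for mixtures of product measures [16]. We construct statistics that close approximately, without any independence between coordinates.

**Techniques.** Our response formula is a truncated Chen–Fliess expansion [17]. Estimating its coefficients from few examples follows the extrapolation idea of Good and Toulmin [18] and of Kong and Valiant [19]. The bound on the number of phases uses sampling as in [20], and Section 4 uses a form of Miele's method for line integrals [21].

## 2 Problem setup

**Data distribution.** An example $\xi$ contains an input, a label and any group attributes. There are $m=m(d)$ groups, with distributions $P_1,\dots,P_m$. We write $\mathbb E_j$ for expectation under $P_j$, and $|\cdot|$ for the Euclidean or Frobenius norm.

**Model.** The weights are $\theta\in\mathbb R^{d_\theta}$. Each example determines a matrix $X=X(\xi)\in\mathbb R^{d_\theta\times p}$, and the model sees the weights through the $p$ fields $h=X^\top\theta$. Group $j$ has an update rule $g_j(h,\xi)\in\mathbb R^p$ and a loss

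$$\epsilon_j(\theta)=\mathbb E_j\,\ell_j(X^\top\theta,\xi).$$

Training starts from a given $\theta_0$ and lasts $N=\lfloor Td\rfloor$ steps. At step $k$ a group $j_k$ is chosen, a fresh example $\xi_k\sim P_{j_k}$ is drawn, and

$$\theta_k=\theta_{k-1}+\frac1d X_k\,g_{j_k}(X_k^\top\theta_{k-1},\xi_k).\tag{1}$$

SGD corresponds to $g_j=-\eta\nabla_h\ell_j$. Listing a group several times with different rules lets the choice $j_k$ also set the learning rate, the training loss or a per-example weight.

We fix $p$, $T$ and $\kappa\ge1$, and assume the following.

**(A1)** We have $d_\theta\le\kappa d$ and $|\theta_0|\le\kappa$. For every $j$ and unit vector $u$, $\mathbb E_j\exp(|X^\top u|^2/\kappa^2)\le2$.

**(A2)** For every $j$ and $\xi$, $|g_j(h,\xi)|\le\kappa(1+|h|)$. Each $\phi\in\{g_j(\cdot,\xi),\ell_j(\cdot,\xi)\}$ satisfies

$$|\phi(0)|\le\kappa,\qquad|\phi(h)-\phi(h')|\le\kappa(1+|h|+|h'|)^\kappa|h-h'|.$$

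The model of [1] has $\theta=w/\sqrt d$, $X=x$, $g_j=\eta(y-h)$ and $\ell_j=(y-h)^2$. For a network with first layer $W$ and remaining parameters $a$, take $\theta=(W,a)$ and $X^\top\theta=(W^\top x,a)$. Fixed-width two-layer networks with cross-entropy loss and tanh, softplus or GELU activations satisfy (A2). Deeper such networks do too, once the gradient in $h$ is clipped. ReLU networks and the zero-one loss are not covered.

**Protocols.** A *protocol* is any way of choosing $j_k$ before seeing $\xi_k$. Formally, the run is adapted to a filtration $(\mathcal F_k)$, the choice $j_k$ is $\mathcal F_{k-1}$-measurable, and $\xi_k$ has conditional law $P_{j_k}$. A protocol may use the distributions, the weights, all past examples and its own randomness. A *schedule* is a sequence $j_1,\dots,j_N$ fixed before training. A *phase* is an interval on which it is constant.

An *objective* $\mathcal J$ is a function of the array $(\epsilon_j(\theta_k))_{j\le m,\,k\le N}$ that is 1-Lipschitz in the supremum norm. Examples are the final worst-group loss, half the largest gap seen during training, and their convex combinations.

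"With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$, uniformly over protocols and over instances with the given $p,\kappa,T$ and $m(d)$.

## 3 SGD analysis

We state the results here and prove them in the Appendix.

### 3.1 Order parameters

A *word* is a finite sequence of group indices, possibly empty. Given numbers $c_j(\omega)$ for the words $\omega$ of length at most $D$, define

$$F_j(j_1,\dots,j_k)=\sum_{r=0}^{D}\frac1{d^r}\sum_{1\le i_1<\dots<i_r\le k}c_j(j_{i_1},\dots,j_{i_r}).\tag{2}$$

The terms with $r=1$ record how often each group was used. The higher terms also record the order of use.

**Theorem 3.1 (Response formula).** *Assume (A1), (A2) and $\log m=o(d)$. For every $\delta>0$ there are $D$ and $A$, depending only on $\delta,p,\kappa,T$, with the following property. Each instance has coefficients $|c_j(\omega)|\le A$ such that, under every protocol, w.h.p.*

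$$\max_{j\le m,\ k\le N}\big|\epsilon_j(\theta_k)-F_j(j_1,\dots,j_k)\big|\le\delta.$$

The proof replaces (1) by a triangular polynomial recursion. Its generator lowers a weighted degree, so applying it repeatedly to the losses gives a finite family of order parameters. The coefficients $c_j(\omega)$ are their initial values.

### 3.2 Feedback and schedules

**Corollary 3.2.** *Assume (A1), (A2) and $\log m=o(d)$, and fix $\delta>0$.*

*(a) Run any protocol, record its choices, and replay them from $\theta_0$ on fresh examples. W.h.p. the losses of the two runs differ by at most $\delta$, for every group and at every step.*

*(b) For every objective there is a schedule with at most $C\log(2m)$ phases such that, for every protocol, w.h.p.*

$$\mathcal J(\text{schedule})\le\mathcal J(\text{protocol})+\delta.$$

*The constant $C$ depends only on $\delta,p,\kappa,T$.*

Even with two groups, a protocol selects among $2^N$ sequences while watching the noise in the weights. Part (a) says that it cannot exploit this noise.

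### 3.3 Learning the optimal schedule

We now suppose that the groups are identifiable parts of one unknown population. They may overlap.

**(A3)** $P_j=P(\,\cdot\mid G_j)$ for known sets $G_j$ with $P(G_j)\ge1/\kappa$.

**Theorem 3.3 (Optimal mitigation from data).** *Assume (A1)–(A3) and $\log m=o(d)$. Fix $\delta,\gamma>0$. There is an algorithm that is given the model, the objective and at most $\gamma d$ independent examples from $P$, and returns a schedule with at most $C\log(2m)$ phases. For every $P$ and every protocol, w.h.p.*

$$\mathcal J(\text{returned schedule})\le\mathcal J(\text{protocol})+\delta.$$

*The constant $C$ depends only on $\delta,p,\kappa,T$.*

The competing protocol may know $P$ and use arbitrary feedback. Since the failure probabilities are uniform, $\delta$ and $\gamma$ can tend to zero sufficiently slowly with $d$. A single training run, preceded by $o(d)$ examples, is then asymptotically optimal.

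### 3.4 The threshold on the number of groups

**Theorem 3.4.** *For every $c>0$ and each statement below, there are $T,\delta>0$ and instances with $m\le e^{cd}$ for which it holds. The instances satisfy (A1)–(A3) and use Gaussian inputs, a linear student and the squared loss.*

*(a) Always training on the currently worst-off group beats every schedule by $\delta$ in final worst-group loss, w.h.p.*

*(b) Consider any protocol that learns about $P$ only through its training examples and $d$ further examples. For large $d$ there is an instance on which, with probability at least $1/3$, its final loss on a designated group exceeds by $\delta$ that of a schedule chosen with knowledge of $P$.*

Thus $\log m=o(d)$ is exactly the condition under which Corollary 3.2(b) and Theorem 3.3 hold for all instances and horizons.

## 4 Insights

We now ask what an optimal protocol looks like in the centred fairness model of [1]. Group $j=\pm$ has $x\sim\mathcal N(0,\Delta_jI_d)$ and $y=\operatorname{sign}(u_j^\top x)$. The teachers are unit vectors with overlap $T_\pm\in(-1,1)$. We label the groups so that $\Delta_+\ge\Delta_->0$. The student is linear, starts at zero and uses the squared loss.

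Put

$$\beta=\sqrt{2/\pi},\qquad\sigma=\sqrt{1-\beta^2},\qquad b_j=\beta u_j/\sqrt{\Delta_j}.$$

Let $\mu$ be the projection of $\theta$ on the plane of the teachers, and let $q=|\theta-\mu|^2$. Then

$$\epsilon_j=\sigma^2+\Delta_j\big(|\mu-b_j|^2+q\big).$$

A *control* consists of measurable sampling probabilities $\pi_\pm(t)$ and learning rates $\eta_\pm(t)\in[0,\bar\eta]$, where $t=k/d$ and $\bar\eta>0$ is fixed. Write $\alpha_j=\eta_j\Delta_j$. As $d\to\infty$, every protocol follows

$$\dot\mu=\sum_j\pi_j\alpha_j(b_j-\mu),\qquad\dot q=\sum_j\pi_j\Big(-2\alpha_jq+\alpha_j^2\frac{\epsilon_j}{\Delta_j}\Big)\tag{3}$$

with its realised control (Appendix C.1). Define

$$z=\frac{\sqrt{\Delta_-}}{\sqrt{\Delta_+}+\sqrt{\Delta_-}}\le\frac12,\qquad\Gamma=\beta^2\big(1-2(1+T_\pm)z(1-z)\big).$$

The smallest worst-group loss of a linear student is $\epsilon^\star=\sigma^2+\Gamma$. Call a family of controls indexed by $T$ *fair along the way* if, for every $c\in(0,1)$,

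$$\sup_{cT\le t\le T}|\epsilon_+(t)-\epsilon_-(t)|\to0\quad\text{as }T\to\infty.$$

**Theorem 4.1 (The price of staying fair).** *The following hold for the dynamics (3).*

*(a) The optimal excess worst-group loss satisfies*

$$\lim_{T\to\infty}T\Big(\inf_{\text{controls}}\max_j\epsilon_j(T)-\epsilon^\star\Big)=C_{\rm opt}:=z(1-z)\Big(\sigma+\frac1z\int_{1-z}^1\sqrt{\sigma^2+\Gamma/s^2}\,ds\Big)^2.$$

*The limit is attained by training only on group $+$ and then only on group $-$.*

*(b) Among families that are fair along the way, the smallest value of $\liminf T(\max_j\epsilon_j(T)-\epsilon^\star)$ is*

$$C_{\rm fair}=4z(1-z)\epsilon^\star.$$

*(c) We have $1<C_{\rm fair}/C_{\rm opt}<4/(1+\sigma)^2$. The upper bound is approached as $\Delta_+/\Delta_-\to\infty$.*

The excess decays as $1/T$, so the ratio in (c) is a ratio of sample sizes. For the variances $1$ and $0.1$ and the overlap $0.9$ used in [1], it is about $1.16$.

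When the teachers are similar, ordinary SGD favours the higher-variance group early on [1]. The optimal protocol strengthens this preference. It first learns that group's best linear predictor, where that group's gradient noise is smallest, and then moves to the compromise. At the switch, the gap between the losses tends to $\Gamma/(1-z)^2>0$. Any feedback rule that succeeds in equalising the losses throughout training is therefore strictly suboptimal at large budgets.

## 5 Conclusion

For sub-Gaussian data and the smooth fixed-width models considered here, optimal mitigation over $Td$ steps reduces to choosing a schedule, provided the number of groups is subexponential. When the groups have mass bounded below, the schedule can be learned at a vanishing cost in data. In the centred TM model, the best route to a fair classifier passes through an unfair one.

The constants in Section 3 come from polynomial approximation and can be very large. The algorithm also searches over schedules exhaustively, so we make no claim of practical efficiency. Growing widths, growing horizons and ReLU networks remain open.

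# Appendix

## A Notation and preliminary lemmas

Constants $C,c>0$ may depend on $p,\kappa,T$ and on parameters already fixed. They never depend on $d$, $m$, the instance or the protocol. We write $\|\cdot\|_r$ for the $L^r$ norm over the next example, conditionally on the past. By (A1) and Minkowski's inequality,

$$\|X^\top u\|_r\le C_r|u|,\qquad\|X\|_r\le C_r\sqrt d.\tag{4}$$

By (A2) and Hölder's inequality, on every fixed ball $\epsilon_j$ is Lipschitz and $\theta\mapsto g_j(X^\top\theta,\xi)$ is Lipschitz into $L^4$.

**Lemma A.1.** *Let $v_k=v_{k-1}+X_k\psi_k/d$ be adapted. Let $\tau\le N$ be a stopping time, and suppose that $|v_{k-1}|\le M$ and $\|\psi_k\|_8\le M$ for $k\le\tau$, with $M$ fixed. There is $C_0$, independent of $M$, such that for $k\le\tau$*

$$\mathbb E\big[|v_k|^2-|v_{k-1}|^2\mid\mathcal F_{k-1}\big]\le\frac{C_0}d\big(|v_{k-1}|^2+\|\psi_k\|_4^2\big).\tag{5}$$

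*The martingale part of $|v_k|^2$ tends to zero in probability, uniformly over $k\le\tau$.*

*Proof.* The increment is $2(X_k^\top v_{k-1})^\top\psi_k/d+|X_k\psi_k|^2/d^2$. Hölder's inequality and (4) give (5), and bound its conditional second moment by $C(M)/d^2$. Apply Doob's inequality over at most $Td$ steps. ∎

Apply the lemma to (1), stopped on leaving the ball of radius $M$. Here $\|\psi_k\|_4\le C(1+|\theta_{k-1}|)$, so Gronwall's inequality gives a bound $B_0$ that does not depend on $M$. Taking $M>B_0$ shows that

$$\max_{k\le N}|\theta_k|\le B_0\quad\text{w.h.p.}\tag{6}$$

This holds for any number of groups and rules.

**Lemma A.2.** *Fix $B,\delta_1>0$. Let $\phi(h,\xi)$ satisfy the two displayed bounds in (A2). There is a polynomial $\tilde\phi(\cdot,\xi)$, measurable in $\xi$ and chosen without knowledge of the distributions, such that*

$$\|(\tilde\phi-\phi)(X^\top\theta,\xi)\|_4\le\delta_1\quad\text{for all }|\theta|\le B.$$

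*Its degree and coefficients are bounded in terms of $B,\delta_1,p,\kappa$.*

*Proof.* Polynomials times $e^{-|h|}$ are dense in $C_0(\mathbb R^p)$. Indeed, suppose a finite signed measure annihilates them. After multiplication by $e^{-|h|}$, its Fourier transform is analytic in a strip and has all derivatives zero at the origin. The measure therefore vanishes.

By Arzelà–Ascoli, the functions $\phi e^{-|h|}$ allowed by (A2) form a precompact set. Hence, for any $\lambda>0$, one finite list of polynomials contains for each such $\phi$ a member with $|\tilde\phi-\phi|\le\lambda e^{|h|}$. Choose the first such member. By (A1), $\|e^{|X^\top\theta|}\|_4\le C(B)$, so a small $\lambda$ suffices. ∎

## B Proof of the main theorems

### B.1 Proof of Theorem 3.1

All runs in this proof use the same choices $j_k$ and the same examples $\xi_k$.

**Step 1: a bounded rule.** Let $\bar g_j(h,\xi)=g_j(\Pi_Lh,\xi)$, where $\Pi_L$ projects onto the ball of radius $L$. This rule satisfies (A2), so its run $\bar\theta_k$ obeys (6). For $|\theta|,|\bar\theta|\le B_0$,

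$$\|g_j(X^\top\theta,\xi)-\bar g_j(X^\top\bar\theta,\xi)\|_4\le C|\theta-\bar\theta|+C/L,$$

with $C$ independent of $L$. Lemma A.1 and Gronwall's inequality give $\max_k|\theta_k-\bar\theta_k|\le C/L$ w.h.p. Fix $L$ so that w.h.p.

$$\max_{j,k}|\epsilon_j(\theta_k)-\epsilon_j(\bar\theta_k)|\le\delta/3.\tag{7}$$

Let $K_L$ bound both $|\bar g_j|$ and its Lipschitz constant. Fix $B>B_0$ with

$$B^2>\big(\kappa^2+1+C_0T(K_L+1)^2\big)e^{C_0T}.\tag{8}$$

**Step 2: the surrogate.** An integer $R\ge1$ and a number $\delta_1\in(0,1]$ will be chosen in Step 5. Let $\tilde g_j,\tilde\ell_j$ be the approximations of $\bar g_j,\ell_j$ from Lemma A.2, and let $\nu\ge1$ bound their degrees.

The surrogate has state $\Theta=(\theta^{(1)},\dots,\theta^{(R)})$. Every component starts at $\theta_0$, and we set $\theta^{(0)}\equiv\theta_0$. Define

$$Z_j(\Theta,\xi)=\big(X\tilde g_j(X^\top\theta^{(r-1)},\xi)\big)_{r=1}^R,\qquad\chi=\mathbf 1\Big\{|X|^2\le Hd,\ \max_{0\le r\le R}|X^\top\theta^{(r)}|\le H\Big\}.$$

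A step on group $j$ is $\Theta\mapsto\Theta+\chi Z_j/d$. The cutoff $H$ is chosen last. On the set $\mathcal B=\{\max_r|\theta^{(r)}|\le B\}$, Markov's inequality gives $\mathbb P(\chi=0)\le C/H$.

**Step 3: order parameters.** Call a family of polynomials in $\Theta$ *tame* if their degrees and their suprema on the unit ball are bounded by a constant. Interpolation along rays then bounds each homogeneous part, and polarisation bounds the associated multilinear forms. So all derivatives of a tame polynomial are bounded in operator norm on every fixed ball.

For tame $V$, put

$$Y=d\big(V(\Theta+Z_j/d)-V(\Theta)\big)=\nabla V^\top Z_j+\sum_{i\ge2}\frac{d^{1-i}}{i!}\nabla^iV[Z_j,\dots,Z_j],\tag{9}$$

and define $\mathcal L_jV(\Theta)=\mathbb E_jY$. This operator does not involve $H$.

The first term in (9) equals $\sum_r(X^\top\nabla_{\theta^{(r)}}V)^\top\tilde g_j(X^\top\theta^{(r-1)},\xi)$. By (4) its moments are bounded on every fixed ball. The $i$th term has $L^2$ norm $O(d^{1-i/2})$ there. Hence $\|Y\|_2\le C$ on fixed balls, and $\mathcal L_jV$ is again a tame polynomial.

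Give each coordinate of $\theta^{(r)}$ the weight $w_r$, where $w_0=0$ and $w_r=1+\nu w_{r-1}$. Every term of $Y$ replaces at least one coordinate of some weight $w_r$ by a polynomial of weighted degree at most $w_r-1$. Thus $\mathcal L_j$ lowers the weighted degree by at least one, and it annihilates constants.

Define

$$V_j(\Theta)=\mathbb E_j\tilde\ell_j(X^\top\theta^{(R)},\xi),\qquad O_{\omega,j}=\mathcal L_{\omega_1}\cdots\mathcal L_{\omega_r}V_j,\qquad c_j(\omega)=O_{\omega,j}(\Theta_0).$$

The weighted degree of $V_j$ is at most $D:=\nu w_R$. So $O_{\omega,j}=0$ for words longer than $D$. The remaining $O_{\omega,j}$ form a tame family, which gives $|c_j(\omega)|\le A$. These coefficients define $F_j$ in (2), and they do not depend on $H$.

**Step 4: concentration.**

**Lemma B.1.** *For every $\lambda>0$ and every sufficiently large $H$, there is $c>0$ with the following property. Under every protocol, with probability at least $1-Cm^{D+1}e^{-cd}$, the surrogate stays in $\mathcal B$ and*

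$$\max_{j,\ k\le N}|V_j(\Theta_k)-F_j(j_1,\dots,j_k)|\le\lambda.$$

*Proof.* Stop the surrogate when it leaves $\mathcal B$. The increment of a tame $V$ is $\chi Y/d$. By (9),

$$|\chi Y|\le C(H)\Big(1+\sum_r|X^\top\nabla_{\theta^{(r)}}V|\Big).$$

So $\chi Y$ is conditionally sub-Gaussian, with a bounded parameter. By the maximal Azuma inequality, the martingale part of $V(\Theta_k)$ exceeds any fixed positive level in absolute value, at some $k\le N$, with probability at most $2e^{-cd}$.

First take $V=|\theta^{(r)}|^2$ and level $1$. On $\mathcal B$ we have $\|\chi\tilde g_j\|_4\le K_L+1$. Then (5), Gronwall's inequality and (8) show that the surrogate does not leave $\mathcal B$, except with probability $2Re^{-cd}$.

Next take $V=O_{\omega,j}$. By Cauchy–Schwarz, on $\mathcal B$ and for each group $a$,

$$|\mathbb E_a[\chi Y]-\mathcal L_aV|\le C/\sqrt H,$$

with $C$ independent of $H$. There are at most $(D+1)m^{D+1}$ pairs $(\omega,j)$. For large $H$, a union bound gives, with the stated probability and for all $\omega,j,k$,

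$$\Big|O_{\omega,j}(\Theta_k)-c_j(\omega)-\frac1d\sum_{i\le k}O_{j_i\omega,\,j}(\Theta_{i-1})\Big|\le\lambda e^{-T}.\tag{10}$$

Here $j_i\omega$ is the word $\omega$ with $j_i$ placed in front.

Start from the empty word and substitute (10) into itself until the words are longer than $D$. This is allowed for words that depend on later choices, because (10) holds for all words simultaneously. The main terms sum to (2). The errors sum to at most $\lambda e^{-T}\sum_rT^r/r!\le\lambda$. ∎

**Step 5: comparison with the true run.** Put $e_r(k)=|\theta_k^{(r)}-\bar\theta_k|^2$. For $\Theta\in\mathcal B$ and large $H$,

$$\|\chi\tilde g_j(X^\top\theta^{(r-1)},\xi)-\bar g_j(X^\top\bar\theta,\xi)\|_4\le2\delta_1+CK_L|\theta^{(r-1)}-\bar\theta|,$$

where $C$ is the constant in (4). Apply Lemma A.1, stopped when either run leaves its ball, and then Gronwall's inequality. W.h.p., for all $r\ge1$ and $k$,

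$$e_r(k)\le C_1\Big(\delta_1^2+\frac1d\sum_{i<k}e_{r-1}(i)\Big).$$

The constant $C_1$ is independent of $R$, $\delta_1$ and $H$. Since $e_0\le4B^2$, induction gives

$$e_r(k)\le C_1\delta_1^2e^{C_1k/d}+4B^2\frac{(C_1k/d)^r}{r!}.$$

Also $|V_j(\Theta)-\epsilon_j(\theta^{(R)})|\le\delta_1$ on $\mathcal B$. Choose $R$ large and $\delta_1$ small, so that for every sufficiently large fixed $H$, w.h.p.

$$\max_{j,k}|\epsilon_j(\bar\theta_k)-V_j(\Theta_k)|\le\delta/3.$$

Combine this with (7) and with Lemma B.1 at $\lambda=\delta/3$. The failure probability in that lemma tends to zero because $\log m=o(d)$. ∎

### B.2 Proof of Corollary 3.2

For (a), condition on the recorded choices. The replay is then a schedule. By Theorem 3.1 with accuracy $\delta/2$, both runs are w.h.p. within $\delta/2$ of the same array.

For (b), apply Theorem 3.1 with accuracy $\delta'=\delta/5$. For a sequence $J$, write $F(J)$ for the array (2) over all groups and steps. Divide the steps into $K$ consecutive blocks, each of length at most $2N/K$. Let $\mathcal S_K$ be the set of schedules that are constant on each block. We claim that for $K=\lceil C\log(2m)\rceil$,

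$$\text{every }J\text{ has some }J'\in\mathcal S_K\text{ with }\|F(J)-F(J')\|_\infty\le\delta'.\tag{11}$$

Note that $K\le N$ for large $d$.

Independently in each block, pick a uniformly random step and use its group throughout that block. Call the result $J'$. Fix $j$ and a block endpoint $k$. In (2), the terms whose indices lie in distinct blocks have an expected sum under $J'$ equal to their sum under $J$. The remaining terms contribute $O(1/K)$ to either sequence.

Changing the group of one block changes $F_j$ by $O(1/K)$. By McDiarmid's inequality, a deviation of $\delta'/2$ from the mean has probability at most $2e^{-cK}$. For large $C$, the union over the $mK$ pairs $(j,k)$ has probability less than one. Between block endpoints, each $F_j$ changes by $O(1/K)$. This proves (11).

Choose the minimiser of $\mathcal J(F(\cdot))$ over $\mathcal S_K$. W.h.p. its realised objective is at most $\min_J\mathcal J(F(J))+2\delta'$. W.h.p. that of any given protocol is at least $\min_J\mathcal J(F(J))-\delta'$. ∎

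### B.3 Proof of Theorem 3.3

Keep $\delta'$, $F$ and $\mathcal S_K$ from B.2. It suffices to estimate all coefficients $c_j(\omega)$ within $\delta'e^{-T}$, w.h.p. The resulting $\hat F$ is then within $\delta'$ of $F$ on all sequences. Minimising $\mathcal J(\hat F(\cdot))$ over $\mathcal S_K$ adds $2\delta'$ to the error $3\delta'$ of B.2.

We may assume $\gamma\le T$. Set $b=\lfloor\gamma d/(8\kappa D^2)\rfloor$, and split the examples into two halves. Let $\lambda>0$ be small, and take $H$ large in terms of $\lambda$.

**Short runs.** For each word $(a_1,\dots,a_r)$ with $r\le D$, and each $n\in\{0,b,\dots,Db\}^r$, run the surrogate for $n_1$ steps on $a_1$, then $n_2$ steps on $a_2$, and so on. This requires no knowledge of $P$.

Each run scans the first half from the beginning and accepts the next example lying in the required group. With an unlimited supply, the accepted examples would be independent with the required laws. A run needs at most $\gamma d/(8\kappa)$ of them. By (A3) and a Chernoff bound, it exhausts the supply with probability at most $e^{-cd}$.

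**Evaluation.** At the final state of each run, put $h=X^\top\theta^{(R)}$. Average $\tilde\ell_j(h,\xi)\mathbf 1\{|h|\le H\}$ over the examples of the second half that lie in $G_j$. Except with probability $e^{-cd}$, there are at least $\gamma d/(4\kappa)$ such examples. On $\mathcal B$, the bias relative to $V_j$ is at most $C/\sqrt H$, and the summands are bounded.

There are $O(m^{D+1})$ pairs of a run and a group. Apply Hoeffding's inequality, Lemma B.1 and a union bound. With probability $1-Cm^{2D+2}e^{-cd}=1-o(1)$, every average is within $2\lambda$ of the value of $F_j$ on its run. That value is

$$f(n)=\sum_{e_1+\dots+e_r\le D}d^{-(e_1+\dots+e_r)}\binom{n_1}{e_1}\cdots\binom{n_r}{e_r}\,c_j(a_1^{e_1}\cdots a_r^{e_r}),$$

where $a^e$ denotes $e$ repetitions of $a$.

**Interpolation.** Taking one unit forward difference in each variable of $f$, at $n=0$, gives $d^{-r}c_j(a_1,\dots,a_r)$. Let $I_0,\dots,I_D$ be the Lagrange polynomials for the nodes $0,\dots,D$. Every univariate polynomial $\varphi$ of degree at most $D$ satisfies

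$$\varphi(1)-\varphi(0)=\sum_{l=0}^D\big(I_l(1/b)-I_l(0)\big)\varphi(lb),$$

and these coefficients are $O(1/b)$. Applying this identity in each variable recovers $c_j(a_1,\dots,a_r)$ with error at most $C(d/b)^r\lambda$. The factor $C(d/b)^r$ is bounded independently of $d$, $\lambda$ and $H$. A sufficiently small $\lambda$ completes the proof. ∎

## C The teacher-mixture model

### C.1 Derivation of the ODEs

Let $x\sim\mathcal N(0,\Delta I_d)$ and $y=\operatorname{sign}(u^\top x)$, and let $\epsilon$ be the squared loss on this group. The residual $y-\theta^\top x$ depends on a projection of $x$ of dimension at most two. Hence, for bounded $\theta$,

$$\mathbb E[x(y-\theta^\top x)]=\beta\sqrt\Delta\,u-\Delta\theta,\qquad\mathbb E[|x|^2(y-\theta^\top x)^2]=d\Delta\epsilon+O(1).\tag{12}$$

The conditional increments of $(\mu,q)$ are therefore $1/d$ times the right side of (3) for the chosen group and rate, up to $O(d^{-2})$. Their conditional variances are $O(d^{-2})$. By (6) and Doob's inequality, the martingale parts vanish uniformly on $[0,T]$ in probability.

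The vector field is locally Lipschitz, uniformly in the control. Gronwall's inequality shows that every protocol tracks (3) with its realised control. Conversely, a piecewise continuous control is implemented by drawing group $j$ with probability $\pi_j(k/d)$.

### C.2 Proof of Theorem 3.4

Split the coordinates into $L>(\log5)/c$ nearly equal blocks, and take a $1/2$-net of the unit sphere of each block. Their union $\mathcal U$ can be chosen with at most $L5^{\lceil d/L\rceil}$ elements, which is less than $e^{cd}-1$ for large $d$. With $\rho=1/(2\sqrt L)$,

$$\max_{u\in\mathcal U}u^\top v\ge\rho|v|\quad\text{for every }v.\tag{13}$$

Throughout, $\theta_0=0$, the rule is $g=\eta(y-h)$, and $Q=|\theta|^2$.

**(a)** Let $x\sim\mathcal N(0,I_d)$, and let $y$ be an independent fair sign. For $u\in\mathcal U$, set $G_u=\{y\,u^\top x>0\}$. This group has mass $1/2$ and is a centred TM cluster with teacher $u$. Its loss is $\epsilon_u=1-2\beta u^\top\theta+Q$, so

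$$1+2\beta\rho\sqrt Q\le\max_u\epsilon_u\le(1+\sqrt Q)^2.\tag{14}$$

Take $\eta$ small and $T=1/\eta$.

By (13), the worst-off group has $u^\top\theta\le-\rho\sqrt Q$. By (12), training on it gives $Q$ a drift per unit time of at most

$$-2\eta\beta\rho\sqrt Q+\eta^2(1+\sqrt Q)^2+o(1).$$

Put $r_0=\eta/(\beta\rho)$. For small $\eta$, this drift is negative when $\sqrt Q\in[r_0,2r_0]$. The martingale part vanishes uniformly, so w.h.p. $\sqrt Q$ never crosses this interval. The final worst-group loss is $1+O(\eta)$.

Under a schedule, put $v_k=\theta_k-\mathbb E\theta_k$. By (12), $v_k$ has drift $-\eta v_k$, and $|v_k|^2$ has drift $-2\eta|v_k|^2+\eta^2\epsilon_u+o(1)$. Since $\epsilon_u\ge\sigma^2$,

$$|v_N|^2\ge\tfrac12\eta\sigma^2(1-e^{-2})-o_{\mathbb P}(1).$$

The projection of $v_k$ on a bounded deterministic vector follows a contraction with martingale increments of variance $O(d^{-2})$. In particular $v_N^\top\mathbb E\theta_N\to0$ in probability. Hence $Q_N\ge\eta\sigma^2/3$ w.h.p. By (14), the worst-group loss is at least $1+2\beta\rho\sigma\sqrt{\eta/3}$. For small $\eta$ this exceeds the feedback value by a positive constant.

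**(b)** Add an observed fair flag to each example. With flag $0$, the data and the groups $G_u$ are as in (a). The examples with flag $1$ form a group $*$. Its inputs are standard Gaussian, and its label is $\operatorname{sign}(w^\top x)$, flipped with probability $(1-a)/2$. The teacher $w\in\{\pm d^{-1/2}\}^d$ is unknown, and $a>0$ is a small constant. Then

$$\epsilon_*=1-2a\beta\,w^\top\theta+Q.$$

Take $T=2$ and $\eta=a\rho/2$.

Knowing $w$, train throughout on a group $u$ with $u^\top w\ge\rho$. By (12), as $d\to\infty$ the final mean is $(a\beta\rho+O(a^2))u$, and $|v_N|^2$ tends to $a^2\rho^2/2+O(a^3)$. The projections of $v_N$ on $u$ and $w$ vanish. For small $a$, w.h.p.

$$\epsilon_*\le1-(\beta^2-\tfrac12)a^2\rho^2+O(a^3)\le1-a^2\rho^2/10.$$

Now draw $w$ uniformly and consider a data-driven protocol. It sees at most $3d$ examples. Each contributes at most $a^2$ to the relative entropy from the model with $a=0$, whichever group was requested. By the chain rule, the mutual information between $w$ and the transcript is at most $3da^2$.

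For a fixed unit vector $v$, $\mathbb E\exp(d(w^\top v)^2/4)\le\sqrt2$. Let $\hat v$ be the direction of $\theta_N$. The Donsker–Varadhan inequality gives

$$\mathbb E(w^\top\hat v)^2\le12a^2+o(1).$$

So for some $w$, we have $(w^\top\hat v)^2\le25a^2$ with probability at least $1/2$. On this event,

$$\epsilon_*\ge1-a^2\beta^2(w^\top\hat v)^2\ge1-25a^4.$$

For small $a$, the difference $a^2\rho^2/10-25a^4$ is positive. ∎

## D Solving the control problem: proof of Theorem 4.1

Put $\varrho=|b_+-b_-|$ and $b^\star=(1-z)b_++zb_-$. Direct expansion gives $\Gamma=\Delta_+z^2\varrho^2=\Delta_-(1-z)^2\varrho^2$ and

$$z\epsilon_++(1-z)\epsilon_-=\epsilon^\star+\sqrt{\Delta_+\Delta_-}\,\big(|\mu-b^\star|^2+q\big).\tag{15}$$

Both losses equal $\epsilon^\star$ at $(\mu,q)=(b^\star,0)$, so $\epsilon^\star$ is the minimax loss.

### D.1 Reduction to a shortest path

For any control, define

$$s(t)=\exp\Big(-\int_t^T\sum_j\pi_j\alpha_j\Big),\qquad s_j(t)=\int_0^t\pi_j\alpha_js,\qquad s_0=s(0).$$

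Also put $f_j(\mu)=(\sigma^2/\Delta_j+|\mu-b_j|^2)^{1/2}$. Equation (3) becomes

$$s=s_0+s_++s_-,\qquad s\mu=s_+b_++s_-b_-,\qquad\frac{d}{dt}(s^2q)=\sum_j\pi_j(\alpha_js)^2(f_j^2+q).\tag{16}$$

By Cauchy–Schwarz,

$$t\,s(t)^2q(t)\ge\Big(\int_0^t\sum_jf_j\,ds_j\Big)^2.\tag{17}$$

Consider a sequence $T\to\infty$ with excess worst-group loss $O(1/T)$. Only such sequences matter for the lower bounds. By (15), $q(T)=O(1/T)$ and $\mu(T)\to b^\star$. The vectors $b_\pm$ are linearly independent, so $s_+(T)\to1-z$, $s_-(T)\to z$ and $s_0\to0$.

View $s_\pm$ as functions of $s\in[0,1]$, equal to zero below $s_0$. They are nondecreasing and 1-Lipschitz. Along a subsequence they converge uniformly, and their derivatives converge weakly. The limit is an *admissible path*: a nondecreasing path from $(0,0)$ to $(1-z,z)$ with $s_++s_-=s$.

The integrands $f_j$ are bounded and converge pointwise on $(0,1]$. Thus (15) and (17) give, along this subsequence,

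$$\liminf T\big(\max_j\epsilon_j(T)-\epsilon^\star\big)\ge\sqrt{\Delta_+\Delta_-}\,\Lambda^2,\qquad\Lambda=\int(f_+\,ds_++f_-\,ds_-),\tag{18}$$

where $\Lambda$ is evaluated on the limit path.

Suppose also that the family is fair along the way. Fix a level $s\in(0,1]$. The function $s^2q$ is nondecreasing, so it is $O(1/T)$ throughout. Hence $q\to0$ at this level, and by (17) the level is reached at a time $t\ge cT$. The two losses therefore agree in the limit. With $\zeta=s_-/s$, this reads $\Delta_+\zeta^2=\Delta_-(1-\zeta)^2$. The limit path must be the ray $\zeta\equiv z$.

### D.2 The shortest path

On an admissible path,

$$f_+=\sqrt{\sigma^2/\Delta_++\varrho^2\zeta^2},\qquad f_-=\sqrt{\sigma^2/\Delta_-+\varrho^2(1-\zeta)^2}.$$

Define $\Phi(\zeta)=\int_0^\zeta(f_--f_+)$ and $U=(1-\zeta)f_++\zeta f_--\Phi$. Then $f_+ds_++f_-ds_-=d(s\Phi)+U\,ds$, and so

$$\Lambda=\Phi(z)+\int_0^1U(\zeta(s))\,ds,\qquad U'(\zeta)=\varrho^2\zeta(1-\zeta)\Big(\frac1{f_+}-\frac1{f_-}\Big).$$

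Let $\varphi(\zeta)=(\sigma^2/\Delta_-+\varrho^2\zeta^2)^{-1/2}$. Since $\Delta_+\ge\Delta_-$,

$$U'(\zeta)\ge\varrho^2\zeta(1-\zeta)\big(\varphi(\zeta)-\varphi(1-\zeta)\big).$$

The right side is antisymmetric about $1/2$ and positive on $(0,1/2)$. Therefore $U(\zeta)\ge U(a)$ whenever $0\le a\le\zeta\le1-a$.

Put $a(s)=\max\{0,1-(1-z)/s\}$. The constraint $s_+\le1-z$ gives $\zeta(s)\ge a(s)$. The constraint $s_-\le z\le1-z$ gives $\zeta(s)\le1-a(s)$. Hence the path $\zeta=a(s)$ minimises the integrand at every $s$. This path uses only group $+$ until $s=1-z$, and only group $-$ afterwards.

Its length and that of the ray are

$$\Lambda_{\rm opt}=\frac{\sigma+\frac1z\int_{1-z}^1\sqrt{\sigma^2+\Gamma/s^2}\,ds}{\sqrt{\Delta_+}+\sqrt{\Delta_-}},\qquad\Lambda_{\rm fair}=\frac{2\sqrt{\epsilon^\star}}{\sqrt{\Delta_+}+\sqrt{\Delta_-}}.$$

Substitution in (18) gives the lower bounds in (a) and (b). Since $U$ is strictly increasing on $[0,z]$ and $a(s)<z$ for $s<1$, we also have $\Lambda_{\rm opt}<\Lambda_{\rm fair}$.

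### D.3 Attainment and the price

Take the two-phase path or the ray, with endpoint $(1-z',z')$ for $z'$ near $z$. Set $s_0=T^{-3/4}$ and multiply the path by $1-s_0$. Define $s$ and $\mu$ by (16), and let $\Lambda_T=\int\sum_jf_j\,ds_j$. Traverse the path with

$$\pi_j\,dt=\frac T{\Lambda_T}f_j\,ds_j,\qquad\alpha_j=\frac{\Lambda_T}{Tsf_j}.$$

This takes total time $T$ and satisfies $\pi_j\alpha_js\,dt=ds_j$. The $f_j$ are bounded above and away from zero. So $\alpha_j=O(T^{-1/4})$, which is admissible for large $T$, and $s(t)\ge s_0+ct/T$.

By (16), $\frac d{dt}(s^2q)=(\Lambda_T/T)^2(1+O(q))$. As long as $q\le1$,

$$q(t)\le\frac{Ct}{T^2(s_0+ct/T)^2}=O(T^{-1/4}).$$

This bound therefore holds throughout, and $q(T)=(1+o(1))\Lambda_T^2/T$.

The final gap $\epsilon_+-\epsilon_-$ is continuous in $z'$. Uniformly for $z'$ near $z$, it equals

$$\varrho^2\big(\Delta_+z'^2-\Delta_-(1-z')^2\big)+O(T^{-3/4}).$$

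The leading term has a simple zero at $z$. So some $z'=z+O(T^{-3/4})$ makes the final gap exactly zero. The worst-group loss is then given by (15), with $|\mu(T)-b^\star|^2=O(T^{-3/2})$. Since $\Lambda_T$ tends to $\Lambda_{\rm opt}$ or $\Lambda_{\rm fair}$ respectively, both lower bounds are attained. On the ray, $\mu\to b^\star$ and $q\to0$ uniformly for $t\ge cT$, so that family is fair along the way. This proves (a) and (b).

For (c), the lower bound is $\Lambda_{\rm opt}<\Lambda_{\rm fair}$. The integrand in $C_{\rm opt}$ is at least $\sqrt{\epsilon^\star}$, and $\epsilon^\star<1$. Hence

$$\frac{C_{\rm fair}}{C_{\rm opt}}\le\frac{4\epsilon^\star}{(\sigma+\sqrt{\epsilon^\star})^2}<\frac4{(1+\sigma)^2}.$$

As $\Delta_+/\Delta_-\to\infty$, we have $z\to0$ and $\Gamma\to\beta^2$. Then $\epsilon^\star$ and the averaged integral both tend to $1$, and the ratio tends to $4/(1+\sigma)^2$. ∎
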